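\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Which distributions are of independent additive\\ weighted bias type?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A law is of independent additive weighted bias type if it is characterised by a Stein identity $\E[a(X)f(X)]=\E[c(X)d(Y)f(X+Y)]$, with $Y$ independent of $X$ and with weights that may change sign. We ask how large this class is. We show that it contains every absolutely continuous law, and that one can take $a(x)=xc(x)$ with $c$ positive and smooth except at one point. It does not contain all laws: no modulus of continuity of the distribution function weaker than Lipschitz forces membership. For homogeneous self-similar laws with rationally independent digit differences, non-critical entropy and contraction ratio outside a set of Hausdorff dimension zero, membership holds exactly when the law is absolutely continuous or some digit has probability at least $1/2$. As an application, every simple absolutely continuous hypothesis has an associated $L^2$-type test that is consistent against all alternatives.
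\end{abstract}

\section{Introduction}

Stein's method, in distributional approximation as in statistics, depends on having an operator of convenient form for the target at hand; see \cite{LRS,Ana} for surveys. It is therefore useful to know which targets admit an operator of a given form. For the additive size bias identity $\E[Xf(X)]=\E[X]\,\E[f(X+Y)]$, with $X,Y\ge0$ independent, the answer is classical: $X$ must be infinitely divisible, see \cite{AGK,AH}. For Stein kernels the corresponding question is answered in \cite{Dob}.

Ebner and Swan \cite{ES} widened the additive size bias identity by inserting three weight functions. They named the laws characterised in this way independent additive weighted bias (IAWD) distributions, gave examples, and built goodness-of-fit tests on the identity. To our knowledge nobody has asked how far their class extends. The answer is unclear even for laws with a density. The identity requires that one reweighting of the law, convolved with a signed measure, be another reweighting of the same law. Convolution spreads mass, and it is hard to see how the result could stay on a nowhere dense set with no arithmetic structure.

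We show that this can always be arranged. Every absolutely continuous law is of IAWD-type, through a reweighted size bias identity with signed $d$. Singular laws behave differently. The Cantor distribution and all Bernoulli convolutions belong to the class, but a typical singular self-similar law belongs to it only if one of its digits has probability at least $1/2$.

The closest earlier work concerns quasi-infinitely divisible laws, whose characteristic functions have a L\'evy--Khintchine representation with a signed L\'evy measure \cite{LPS}. Berger \cite{Ber} showed that an atom plus a density is such a law if its characteristic function has no zeros. Khartov \cite{Kha} showed that absolutely continuous laws are limits in total variation of absolutely continuous quasi-infinitely divisible laws. Our problem needs a law of this kind with \emph{exactly the same null sets} as the target. We obtain one by adapting the iteration in Cohen's factorisation theorem \cite{Coh} to a logarithmic derivative. For self-similar laws we rely on two theorems of Shmerkin \cite{Sh14,Sh19}, which build on \cite{Hoc}. Intersections of separated self-similar sets with their translates are studied in \cite{EKM}; we need a version that allows overlaps.

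Section \ref{sec:class} recalls the class and fixes notation. Section \ref{sec:ac} treats laws with a density and Section \ref{sec:sing} treats singular laws. Section \ref{sec:test} draws the consequences for testing. The proofs are collected in the appendix.

\section{The class of IAWD distributions}\label{sec:class}

\begin{definition}[IAWD distributions, \cite{ES}]
Let $a,c,d:\R\to\R$ be Borel functions and $\nu$ a probability measure. Consider, for $Y\sim\nu$ independent of $X$, the identity
\begin{equation}\label{eq:id}
\E[a(X)f(X)]=\E[c(X)d(Y)f(X+Y)],
\end{equation}
where both sides are to exist and agree for all absolutely continuous $f$ of polynomial growth. We write $\mu=\mathrm{IAWD}(a,c,d,\nu)$ if $\mu$ is the only law of $X$ for which \eqref{eq:id} holds. A law is \emph{of IAWD-type} if this is so for some $a,c,d,\nu$.
\end{definition}

The class is invariant under invertible affine maps. We write $fm$ for the measure with density $f$ with respect to $m$, and $\hat m(t)=\int e^{itx}m(dx)$. Let $\M$ be the convolution algebra of signed measures for which all the submultiplicative norms
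\[
\|m\|_k=\int(1+|x|)^k\,|m|(dx),\qquad k=0,1,\dots,
\]
are finite. Put $\sigma=d\nu$. Every finite signed measure is of this form, with $d$ bounded.

If $c(X)d(Y)=0$ almost surely, then \eqref{eq:id} gives $a(X)=0$, and every conditional law of $X$ satisfies the identity too. This case characterises only point masses, and we set it aside. Otherwise $c\mu$ and $\sigma$ are finite and non-zero, and \eqref{eq:id} gives
\begin{equation}\label{eq:conv}
a\mu=\sigma*(c\mu).
\end{equation}
Conversely, \eqref{eq:conv} implies \eqref{eq:id} when $c\mu,\sigma\in\M$.

\begin{example}[Laws with an atom]\label{ex:atom}
Suppose that $\mu(\{x_0\})>0$. Take $a(x)=e^{-x^2}$, $c=\one_{\{x_0\}}/\mu(\{x_0\})$ and $\sigma=(a\mu)*\delta_{-x_0}$. Then $\mu$ satisfies \eqref{eq:conv}, and for any solution $\mu_1$ the measure $a\mu_1$ is a multiple of $a\mu$. Hence every law with an atom is of IAWD-type.
\end{example}

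For continuous laws we mostly use the following form of the identity.

\begin{lemma}[Reweighted size bias]\label{lem:rsb}
Let $\mu$ be non-degenerate and $c>0$. If $g=c\mu$ and $\sigma=d\nu$ lie in $\M$ and $xg=\sigma*g$, then $\mu=\mathrm{IAWD}(xc(x),c,d,\nu)$.
\end{lemma}

Indeed, $\sigma\ne0$, and if $\mu_1$ is any solution then $\psi=\widehat{c\mu_1}$ satisfies $\psi'=i\hat\sigma\psi$. Thus
\begin{equation}\label{eq:ode}
\psi(t)=\psi(0)\exp\Big(i\int_0^t\hat\sigma(s)\,ds\Big),
\end{equation}
so $c\mu_1$ is a multiple of $c\mu$, and $\mu_1=\mu$.

\section{Distributions with a density}\label{sec:ac}

Given $\mu$, fix a bounded smooth function $w>0$ with $w\mu\in\M$. The choice $w(x)=e^{-x^2}$ is always possible, and $w=1$ is possible if $\mu$ has all moments.

\begin{theorem}[Absolutely continuous laws]\label{thm:ac}
Let $\mu$ be absolutely continuous, let $I$ be an open interval with $\mu(I)>0$, and let $\varepsilon>0$. Then $\mu=\mathrm{IAWD}(xc(x),c,d,\nu)$ for some $c,d,\nu$ such that
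\begin{enumerate}
\item $c\ge w$ everywhere, $c=w$ outside $I$, and $\int(c-w)\,d\mu<\varepsilon$;
\item $c$ is infinitely differentiable except at one point $x_0\in I$;
\item $d$ is bounded, and $\nu$ has all moments and is absolutely continuous apart from a possible atom at $0$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the density or its support. The idea is to add a small atom to $w\mu$, which makes it invertible under convolution, and then to dissolve the atom into $\mu$ a quarter at a time. The inverses blow up along the way, but the quotients $(xg)*g^{-1}$ converge.

By \eqref{eq:ode}, the normalisation of $c\mu$ is quasi-infinitely divisible, with signed L\'evy measure $y^{-1}\sigma(dy)$ on $\R\setminus\{0\}$. Taking $w(x)=e^{-\delta x^2}$ with small $\delta$ gives the following refinement of the denseness result of \cite{Kha} quoted above.

\begin{corollary}
Every absolutely continuous law is a limit in total variation of quasi-infinitely divisible laws that have the same null sets as it has.
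\end{corollary}

The weight $c$ in Theorem \ref{thm:ac} may be unbounded near $x_0$. This cannot be avoided, even for a bounded density and a general $a$.

\begin{theorem}[Unbounded weights are needed]\label{thm:pole}
There is a compact set $E$ of positive Lebesgue measure whose uniform distribution is not $\mathrm{IAWD}(a,c,d,\nu)$ for any locally bounded $a$ and $c$ with finitely many discontinuities.
\end{theorem}

With a different choice of weights one can also accommodate an arbitrary singular component.

\begin{proposition}\label{prop:mix}
If the absolutely continuous part of $\mu$ has a density that is positive almost everywhere on some interval, then $\mu$ is of IAWD-type.
\end{proposition}

\section{Singular distributions}\label{sec:sing}

By Theorem \ref{thm:ac}, a Lipschitz distribution function guarantees membership. No weaker modulus of continuity does.

\begin{theorem}[Laws outside the class]\label{thm:mod}
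Let $\theta:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\theta(0)=0$ and $\theta(r)/r\to\infty$ as $r\downarrow0$. There are a law $\mu$, not of IAWD-type, and a constant $C$ such that $\mu(I)\le C\theta(|I|)$ for all intervals $I$.
\end{theorem}

We turn to the most familiar singular laws. Let $b_1,\dots,b_m$ be distinct real digits, $m\ge2$, let $p=(p_1,\dots,p_m)$ be a probability vector with positive entries, and let $\lambda\in(0,1)$. Denote by $\mu_{\lambda,p}$ the law of $\sum_{n\ge0}\lambda^n\xi_n$, where the $\xi_n$ are independent and equal $b_j$ with probability $p_j$. Write $H(p)=-\sum_jp_j\log p_j$. It is standard that $\mu_{\lambda,p}$ is singular if $H(p)<\log(1/\lambda)$.

\begin{proposition}\label{prop:half}
If $\max_jp_j\ge1/2$, then for all digits and all $\lambda$ we have $\mu_{\lambda,p}=\mathrm{IAWD}(xc(x),c,d,\nu)$ for some $d,\nu$ and some $c$ bounded away from $0$ and $\infty$.
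\end{proposition}

For typical parameters, this proposition and Theorem \ref{thm:ac} account for all members of the class.

\begin{theorem}[Self-similar laws]\label{thm:ss}
Suppose that $b_2-b_1,\dots,b_m-b_1$ are linearly independent over $\Q$. There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero such that, for all $\lambda\notin\mathcal E$ and all $p$ with $H(p)\ne\log(1/\lambda)$,
\[
\mu_{\lambda,p}\text{ is of IAWD-type}\iff \max_jp_j\ge\tfrac12\quad\text{or}\quad H(p)>\log(1/\lambda).
\]
\end{theorem}

The value $1/2$ comes from the polygon inequality. The form $\sum_jp_j\zeta_j$ has zeros with all $|\zeta_j|=1$, and keeps some under every small change of $p$, exactly when $\max_jp_j<1/2$.

\begin{example}[Two and three digits]
With two digits Proposition \ref{prop:half} always applies. So the Cantor distribution and all Bernoulli convolutions, biased or not, are of IAWD-type. With equally likely digits $0,1,\sqrt2$ and $\lambda$ outside a set of dimension zero, the law is of IAWD-type if and only if $\lambda>1/3$.
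\end{example}

\begin{remark}
We give no criterion for an arbitrary singular continuous law. Nor do we decide the case of a singular continuous law mixed with a density that is not almost everywhere positive on any interval. Requiring the weights to be non-negative would be a different problem, which we do not treat.
\end{remark}

\section{Goodness-of-fit tests for absolutely continuous distributions}\label{sec:test}

Let $X_\infty\sim\mu$ be absolutely continuous and take $c$ and $\sigma=d\nu$ from Theorem \ref{thm:ac}. Let $\omega>0$ be continuous and integrable. When $\E[(1+|X|)c(X)]<\infty$, the discrepancy of \cite{ES} is
\[
T_\omega(X,X_\infty)=\int|D_t|^2\,\omega(t)\,dt,\qquad D_t=\E\big[c(X)(X-\hat\sigma(t))e^{itX}\big].
\]
The test statistic $\widehat T^n_\omega$ is $n$ times this discrepancy, evaluated at the empirical law of an iid sample $X_1,\dots,X_n$. Since $\hat\sigma=-i\hat g'/\hat g$ with $g=c\mu$, the variable $Y$ is not needed to compute it.

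\begin{theorem}[Consistency and control of convergence]\label{thm:test}
Let $\alpha\in(0,1)$ and let $q_n$ be the $(1-\alpha)$-quantile of $\widehat T^n_\omega$ under $\mu$. The test that rejects $\mu$ when $\widehat T^n_\omega>q_n$ has power tending to one against every law $\mu_1\ne\mu$. If $\mu$ has all moments and $w=1$, then moreover $T_\omega(Z_n,X_\infty)\to0$ implies that $Z_n$ converges to $X_\infty$ in distribution.
\end{theorem}

No moment condition is placed on the alternative. On the other hand $c(X_\infty)$ may have infinite variance, so the null limit theory of \cite{ES} need not apply and $q_n$ has to be found by simulation. We make no claim about efficiency.

\appendix
\section{Proofs and additional results}

\subsection{Distributions with a density}

If $m\in\M$ has an inverse among finite measures, then $m^{-1}\in\M$. To see this, note that $s\mapsto e^{isx}m$ is a smooth curve in the Banach algebra of complex measures, hence so is its inverse $s\mapsto e^{isx}m^{-1}$. Taking $k$-th differences gives $\int|e^{isx}-1|^k|m^{-1}|(dx)=O(|s|^k)$, and Fatou's lemma applies. For invertible $m\in\M$ put
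\[
\Lambda(m)=(xm)*m^{-1}.
\]

\begin{lemma}\label{lem:step}
Let $g=\alpha\delta_0+f$ be invertible, where $\alpha>0$ and $f\in\M$ is absolutely continuous. For $r>0$ let $e_r$ be a probability measure on $[-r,r]$, and put $g_r=g+\frac\alpha4(e_r-\delta_0)$. Then $g_r$ is invertible for small $r$, and $\|\Lambda(g_r)-\Lambda(g)\|_k\to0$ as $r\to0$, for every $k$.
\end{lemma}

\begin{proof}
By continuity of translation, $\|(e_r-\delta_0)*q\|_k\to0$ for every absolutely continuous $q\in\M$. With $q=f*g^{-1}$ we have $\alpha g^{-1}=\delta_0-q$, so
\[
g^{-1}*g_r-\delta_0=\tfrac14(e_r-\delta_0)-\tfrac14(e_r-\delta_0)*q.
\]
The $\|\cdot\|_k$-norm of the right side is at most $3/4$ for small $r$. By the Neumann series, $g_r$ is then invertible and $\|g_r^{-1}\|_k\le4\|g^{-1}\|_k$. Since $xg=\Lambda(g)*g$ and $x\delta_0=0$,
\[
\Lambda(g_r)-\Lambda(g)=\big(xg_r-\Lambda(g)*g_r\big)*g_r^{-1}=\tfrac\alpha4\big(xe_r-\Lambda(g)*(e_r-\delta_0)\big)*g_r^{-1}.
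\]
This tends to zero because $\Lambda(g)=(xf)*g^{-1}$ is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac}]
Put $f=w\mu$. The function $|\hat f|^2$ is smooth and vanishes at infinity. By Sard's theorem there is $\alpha\in(0,\varepsilon)$ for which $\{t:|\hat f(t)|=\alpha\}$ is finite and does not contain $0$. Hence $\alpha e^{itx_0}+\hat f(t)$ has no real zero for all but countably many $x_0$. Choose such a point in the uncountable set $I\cap\operatorname{supp}\mu$. We may translate so that $x_0=0$; translating back only adds $x_0\delta_0$ to $\sigma$. By Wiener's lemma, $g_0=\alpha\delta_0+f$ is invertible.

Let $\phi\ge0$ be smooth and positive exactly on $(-1,1)$. Let $e_r$ be the normalisation of $\phi(x/r)\mu(dx)$, which exists because $0\in\operatorname{supp}\mu$. Define
\[
g_n=(\tfrac34)^n\alpha\,\delta_0+f+\frac\alpha4\sum_{j=1}^n(\tfrac34)^{j-1}e_{r_j}.
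\]
By Lemma \ref{lem:step} we can choose $r_n\le1/n$ successively so that $[-r_n,r_n]\subset I$, $g_n$ is invertible, and $\|\Lambda(g_n)-\Lambda(g_{n-1})\|_n\le2^{-n}$. Then, in every norm $\|\cdot\|_k$, the measures $\Lambda(g_n)$ converge to an absolutely continuous $\sigma\in\M$ and the $g_n$ converge to a measure $g$. Passing to the limit in $xg_n=\Lambda(g_n)*g_n$ gives $xg=\sigma*g$.

We have $g=c\mu$ with $c(0)=w(0)$ and $c(x)=w(x)+\sum_j\beta_j\phi(x/r_j)$ for $x\ne0$, where $\beta_j>0$. The sum is locally finite away from $0$, and $\int(c-w)\,d\mu=\alpha$. Lemma \ref{lem:rsb}, with $\nu=|\sigma|/\|\sigma\|_0$, completes the proof.
\end{proof}

A non-zero finite measure $g$ with compact support has an entire Fourier transform. Therefore, for finite $\tau$,
\begin{equation}\label{eq:cancel}
\tau*g=0\ \Longrightarrow\ \tau=0.
\end{equation}

\begin{lemma}\label{lem:triv}
Let $\mu$ be non-degenerate with compact support. If $\mu$ satisfies \eqref{eq:id} and $a=\sigma(\{0\})c$ $\mu$-almost everywhere, then the identity does not characterise $\mu$.
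\end{lemma}

\begin{proof}
By \eqref{eq:conv} and \eqref{eq:cancel}, $\sigma=\sigma(\{0\})\delta_0$. So every conditional law $\mu(\cdot\mid A)$ satisfies the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pole}]
Start with a compact interval $E_1$. Obtain $E_{k+1}$ from $E_k$ by removing an open interval from the middle third of each component, keeping all endpoints linearly independent over $\Q$. Let $P_k$ be the set of endpoints of $E_k$; the differences $e-e'$ with $e\ne e'$ in $P_k$ are distinct. Once $E_k$ is chosen, fix a positive $r_k<1/k$ smaller than half the least gap in $P_k-P_k$. Make the later removals so short that $E=\bigcap_kE_k$ satisfies $|E_k\setminus E|\le r_k/k$. Then $|E|>0$, and each point of $E$ is an accumulation point of endpoints.

Suppose that $a\one_E=\sigma*(c\one_E)$, with $a,c$ locally bounded and continuous off a finite set $Q$. Replacing $a$ by $a-\sigma(\{0\})c$, assume that $\sigma(\{0\})=0$. By Lemma \ref{lem:triv} it suffices to show that $a=0$ on $E\setminus Q$. The operators
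\[
J_kf(x)=\frac1{r_k}\int_0^{r_k}\big(f(x+s)-f(x-s)\big)\,ds
\]
commute with convolution, so $J_k(a\one_E)=\sigma*J_k(c\one_E)$ at every point.

Let $F$ be a finite set of endpoints outside $Q$. For $e\in F$ we have $|J_k(a\one_E)(e)|\to|a(e)|$. Let $\delta$ be less than half the least gap in $F$, and let $M=\sup_{E_1}|c|$. Then $|J_k(c\one_E)|\le2M$ everywhere. Outside $Q+(-\delta,\delta)$ and $P_k+[-r_k,r_k]$ this function is $o(1)$ uniformly, by uniform continuity and $|E_k\setminus E|\le r_k/k$. Hence
\[
\sum_{e\in F}|a(e)|\le2M\sum_{e\in F}\Big(\sum_{q\in Q}|\sigma|\big(e-q+(-\delta,\delta)\big)+\sum_{e'\in P_k}|\sigma|\big(e-e'+[-r_k,r_k]\big)\Big)+o(1).
\]
For fixed $q$ the intervals of the first kind are disjoint. The intervals of the second kind with $e'\ne e$ are disjoint, and the terms with $e'=e$ tend to zero. Thus $\sum_{e\in F}|a(e)|\le2M(\#Q+1)\|\sigma\|_0$ for every $F$. By continuity, $a$ vanishes at every accumulation point of endpoints outside $Q$.
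\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
We may assume that the interval is $(0,1)$ and, by Theorem \ref{thm:ac}, that $\mu$ is not absolutely continuous. Let $\varrho$ be the density of its absolutely continuous part. Let $u$ be the convolution square of $e^{-x}\one_{[0,1/2]}(x)$. It is Lipschitz, is positive exactly on $(0,1)$, and satisfies $|\hat u(t)|\ge C^{-1}(1+|t|)^{-2}$. For real $\alpha,\beta$ put
\[
g=e^{-x^2}\mu+(\beta u+\alpha u')\,dx,\qquad\text{so that}\qquad\hat g(t)=\hat u(t)\big(R(t)+\beta-i\alpha t\big),
\]
where $R=\widehat{e^{-x^2}\mu}/\hat u$. The plane curve $\gamma(t)=(\operatorname{Im}R(t)/t,-\operatorname{Re}R(t))$ is smooth and even, with $|\gamma'(t)|=O(t^4)$ at infinity. The $n^{-6}$-neighbourhood of $\gamma([n,n+1])$ therefore has area $O(n^{-2})$. By the Borel--Cantelli lemma, for almost every $(\alpha,\beta)$ there is $C$ with
\begin{equation}\label{eq:low}
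|\hat g(t)|\ge C^{-1}(1+|t|)^{-8},\qquad t\in\R.
\end{equation}
For almost every $(\alpha,\beta)$ we also have $e^{-x^2}\varrho+\beta u+\alpha u'\ne0$ almost everywhere on $(0,1)$. Fix a pair with both properties. Then $g=c\mu$ for a function $c$ that is nowhere zero and equals $e^{-x^2}$ outside $(0,1)$.

Let $h$ be the law of $\sum_{j\ge1}2^{-j}U_j$, with $U_j$ independent and uniform on $[0,1]$. It has a smooth density and support $[0,1]$, and the entire function $\hat h$ has only real zeros. Write $h=a\mu$ with $a=0$ outside $(0,1)$. By \eqref{eq:low}, $\hat h/\hat g$ is a Schwartz function, so it equals $\hat\sigma$ for some $\sigma\in\M$. Thus $\mu$ satisfies the identity.

Let $\mu_1$ be any solution, $g_1=c\mu_1$ and $h_1=a\mu_1$. Then $\hat h_1\hat g=\hat h\hat g_1$, and all four functions are entire. Since $\hat g$ and $\hat h$ have no common zero, $F=\hat h_1/\hat h=\hat g_1/\hat g$ is entire. An entire quotient of functions of exponential type is of exponential type, and $F$ grows polynomially on $\R$ by \eqref{eq:low}. By the Paley--Wiener--Schwartz theorem, $F=\hat\tau$ for a compactly supported distribution $\tau$. As $h_1=\tau*h$ is supported in $[0,1]$, the Titchmarsh--Lions theorem on supports shows that $\tau$ is supported at $0$. So $g_1=P(d/dx)g$ for a polynomial $P$. If $P$ were not constant, $g$ would be a locally integrable function, because $g_1$ is a measure. But $g$ has a singular part. Hence $g_1$ is a multiple of $g$, and $\mu_1=\mu$.
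\end{proof}

\subsection{Singular distributions}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
We construct $\mu$ on a set that meets each of its non-trivial translates in at most one point. Large sets of this kind are known, see \cite{Wik,Kel}; we include a short construction.

Let $\phi_k\ge0$ be continuous, $1$-periodic, of mean one, and zero at distance more than $1/k$ from $\mathbb Z$. Put $f_0=\one_{[0,1/2]}$ and $f_k(x)=f_{k-1}(x)\phi_k(N_kx-x^2)$. The bound on $f_k$ does not depend on $N_k$. By the Riemann--Lebesgue lemma, $\int_I(f_k-f_{k-1})\to0$ as $N_k\to\infty$, uniformly over intervals $I$. Fix $\eta>0$ with $\eta\,\theta(1/2)<1/2$. Since $\theta(r)/r\to\infty$, we can choose the $N_k$ successively so that
\[
\Big|\int_I(f_k-f_{k-1})\Big|\le\eta2^{-k}\theta(|I|)\qquad\text{for all intervals }I\subset[0,1/2].
\]
Then $f_k\,dx$ converges weakly to a non-zero measure. Its normalisation $\mu$ has the required modulus of continuity and is carried by
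\[
K=\{x\in[0,1/2]:\operatorname{dist}(N_kx-x^2,\mathbb Z)\le1/k\text{ for all }k\}.
\]
If $x,x',x+y,x'+y\in K$, then $2y(x-x')$ is within $4/k$ of an integer for all $k$. Its modulus is at most $1/2$, so it is zero. Thus $K\cap(K-y)$ has at most one point when $y\ne0$. As $\mu$ has no atoms, \eqref{eq:conv} gives, for Borel $A\subset K$,
\[
(a\mu)(A)=\int(c\mu)(A-y)\,\sigma(dy)=\sigma(\{0\})\,(c\mu)(A).
\]
Now apply Lemma \ref{lem:triv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:half}]
Assume that $p_1\ge1/2$ and $b_1=0$. Put $\eta_n=\lambda^{n/2}/2$ and
\[
g_n=\eta_n\delta_0+(1-\eta_n)\sum_jp_j\delta_{\lambda^nb_j}.
\]
Each $p_j$ has been multiplied by a factor in $[1-\eta_n,1+\eta_n]$, and $\sum\eta_n<\infty$. So the infinite convolution $g$ of the $g_n$ equals $c\mu_{\lambda,p}$ with $c$ bounded away from $0$ and $\infty$.

The atom of $g_n$ at $0$ exceeds the remaining mass by at least $\eta_n$. By the Neumann series, as for the laws with a dominant atom in \cite{LPS}, $g_n$ is invertible and $\|g_n^{-1}\|_k=O(1/\eta_n)$ for each $k$. Also $\|xg_n\|_k=O(\lambda^n)$. Hence $\sigma=\sum_n\Lambda(g_n)$ converges in $\M$. Multiplying the formulas \eqref{eq:ode} for the $\hat g_n$ gives the same formula for $\hat g$ and $\sigma$. Thus $xg=\sigma*g$, and Lemma \ref{lem:rsb} applies.
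\end{proof}

For Theorem \ref{thm:ss} we use the following published results.
\begin{enumerate}
\item[(S1)] \cite[Theorem 1.2]{Sh14}. For fixed distinct digits there is a set of Hausdorff dimension zero such that $\mu_{\lambda,p}$ is absolutely continuous for all $\lambda$ outside it and all $p$ with $H(p)>\log(1/\lambda)$.
\item[(S2)] \cite[Theorem 1.11 and Lemma 1.7, letting $q\to\infty$]{Sh19}. Let $r\in(0,1)$, and let $V$ be a non-degenerate, finitely supported probability measure with largest mass $v$. Suppose that, for some $R$ and infinitely many $n$, the sums $\sum_{j<n}r^jx_j$ formed from distinct sequences of atoms of $V$ are $r^{Rn}$-separated. Then for every $\kappa<\min\{1,\log v/\log r\}$, the law of $\sum_jr^j\xi_j$, with $\xi_j$ iid of law $V$, gives mass $O(|I|^\kappa)$ to intervals $I$.
\end{enumerate}

Put $\Delta=\{b_i-b_j:1\le i,j\le m\}$ and $B=\Delta-\Delta$. By the independence assumption, a non-zero element $b_i-b_j$ of $\Delta$ determines $(i,j)$. Call a sequence \emph{sparse} if its non-zero terms have asymptotic density zero. The next lemma is a standard covering argument; compare \cite{Hoc}.

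\begin{lemma}\label{lem:exc}
Outside a set of Hausdorff dimension zero, $\lambda\in(0,1)$ has the following properties.
\begin{enumerate}
\item[(E1)] $\lambda$ is transcendental over $\Q(b_1,\dots,b_m)$.
\item[(E2)] For some $R$ and infinitely many $n$, every non-zero polynomial $P$ of degree less than $n$ with coefficients in $B$ satisfies $|P(\lambda)|\ge\lambda^{Rn}$.
\item[(E3)] $\sum_n\beta_n\lambda^n\ne0$ for every non-zero sparse sequence $(\beta_n)$ in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only countably many $\lambda$ violate (E1). Fix $\rho<\rho'<1$ and consider $\lambda\le\rho$. Polynomials $P$ with coefficients in $B$ and $P(0)\ne0$ are uniformly bounded on $|z|\le\rho'$, with $|P(0)|$ bounded below. By Jensen's formula they have boundedly many zeros there. Divide out the corresponding Blaschke factors and apply Harnack's inequality. This gives a constant $L$ such that, for all such $P$ and all $\varepsilon>0$, the set $\{\lambda\in[0,\rho]:|P(\lambda)|\le\varepsilon\}$ is covered by $L$ intervals of length $L\varepsilon^{1/L}$.

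If (E2) fails, then for each $R>1$ and all large $n$, one of at most $(\#B)^n$ such polynomials is at most $\rho^{(R-1)n}$ in modulus at $\lambda$. These $\lambda$ form a set of dimension $O(1/R)$, hence of dimension zero.

If (E3) fails, shift the sequence so that $\beta_0\ne0$. Its truncation to $n$ terms is $O(\rho^n)$ at $\lambda$. For each $\eta>0$ and all large $n$, the truncation has at most $\eta n$ non-zero coefficients. There are at most $e^{\kappa(\eta)n}$ such polynomials, where $\kappa(\eta)\to0$ as $\eta\to0$. So the dimension is again zero.
\end{proof}

Give $\{1,\dots,m\}^{\{0,1,\dots\}}$ the product measure with marginals $p$, and put $\pi(s)=\sum_n\lambda^nb_{s_n}$. We use $\pi$ for finite words too, and write $p(u)$ for the probability of a word $u$. Let $S$ be the set of sequences whose consecutive blocks of length $k$ equal each word $u$ with limiting frequency $p(u)$, for every $k$. It has full measure.

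\begin{lemma}\label{lem:trans}
Assume (E1)--(E3) and $H=H(p)<\log(1/\lambda)$, and fix $y\in\R$. For almost every $s$, each $s'\in S$ with $\pi(s')=\pi(s)+y$ differs from $s$ in only finitely many places.
\end{lemma}

\begin{proof}
Fix $H'$ with $H<H'<\log(1/\lambda)$, and take $k$ so large that $2e^{kH'}\le\lambda^{-k}$. For words $u$ of length $k$ put
\[
f(u)=\min\{p(u)^{1/2},\,e^{kH'/2}p(u)\},\qquad \ell_k=\sum_up(u)\log\frac{p(u)^{1/2}}{f(u)}.
\]
Then $2\ell_k=\sum_up(u)(-\log p(u)-kH')^+$, which tends to $0$ as $k\to\infty$ by Hoeffding's inequality. Consider the measure
\[
W=\sum_{u,u'}2^{\one\{u\ne u'\}}f(u)f(u')\,\delta_{\pi(u')-\pi(u)}.
\]
Its total mass $Z$ is at most $2e^{kH'}\le\lambda^{-k}$. By (E1), an atom determines all the differences $b_{u_i'}-b_{u_i}$. Bound $f$ by $p^{1/2}$ and sum coordinate by coordinate. A zero difference contributes a factor $1$, and a non-zero one a factor $(p_jp_{j'})^{1/2}\le1/2$. So every atom of $W$ has mass at most $1$.

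Let $W_n$ be the convolution of the images of $W$ under $x\mapsto\lambda^{kj}x$, $0\le j<n$. Let $I_n$ be the closed interval with centre $y$ and radius $\lambda^{kn}\max\Delta/(1-\lambda)$. We claim that
\begin{equation}\label{eq:Wn}
W_n(I_n)\le e^{o(n)}.
\end{equation}
This is clear if $Z\le1$. Otherwise apply (S2) with $V=W/Z$ and $r=\lambda^k$. The separation hypothesis follows from (E2), and every $\kappa<\log Z/\log\lambda^{-k}$ is admissible. The law in (S2) is the convolution of $Z^{-n}W_n$ with a probability measure supported within $O(\lambda^{kn})$ of $0$. Hence $Z^{-n}W_n(I_n)=O(\lambda^{kn\kappa})$, which proves \eqref{eq:Wn}.

For $s$ with consecutive blocks $u^1,u^2,\dots$ of length $k$, define
\[
M_n(s)=\sum_{v^1,\dots,v^n}\one\{\pi(v^1\cdots v^n)-\pi(u^1\cdots u^n)\in I_n\}\prod_{j=1}^n\frac{2^{\one\{u^j\ne v^j\}}f(u^j)f(v^j)}{p(u^j)}.
\]
Its expectation is $W_n(I_n)$. By Markov's inequality and the Borel--Cantelli lemma, $\limsup n^{-1}\log M_n(s)\le0$ almost surely. Suppose that $s,s'\in S$ and $\pi(s')=\pi(s)+y$. The blocks $v^j$ of $s'$ give one term of the sum. Since $\sum_up(u)\log f(u)=-kH/2-\ell_k$,
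\[
\frac1n\log M_n(s)\ge\frac{\log2}{n}\,\#\{j\le n:u^j\ne v^j\}-2\ell_k-o(1).
\]
So for almost every $s$, every such $s'$ differs from $s$ on a set of upper density at most $2\ell_k/\log2$. Letting $k\to\infty$, the sequence $(b_{s_n'}-b_{s_n})$ is sparse.

By (E3), $y$ has at most one sparse expansion in powers of $\lambda$ with coefficients in $\Delta$. If that expansion has infinitely many non-zero terms, it prescribes $s_n$ at infinitely many given places. This has probability zero.
\end{proof}

Write $\T$ for the unit circle. Call $q\in\C^m$ \emph{balanced} if $0<2|q_j|<\sum_i|q_i|$ for all $j$. This is an open condition.

\begin{lemma}\label{lem:poly}
Let $q$ be balanced and $q'\in\C^m$. If $\sum_jq_j'\zeta_j$ vanishes on $\mathcal V=\{\zeta\in\T^m:\sum_jq_j\zeta_j=0\}$, then $q'$ is a multiple of $q$.
\end{lemma}

\begin{proof}
Rotating the coordinates, assume that $q_j>0$. Then $\mathcal V$ is invariant under conjugation, so we may treat real and imaginary parts separately and assume that $q'$ is real. Balanced lengths, taken in any order, are the sides of a strictly convex polygon. Let $\zeta\in\mathcal V$ describe such a polygon.

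The vectors $q_j\zeta_j$ span $\C$ over $\R$. So $\mathcal V$ is a manifold near $\zeta$, with tangent space $\{\vartheta\in\R^m:\sum_j\vartheta_jq_j\zeta_j=0\}$ in angular coordinates. The map $\vartheta\mapsto\sum_j\vartheta_jq_j'\zeta_j$ vanishes on this space. Hence some real-linear map of $\C$ sends $q_j\zeta_j$ to $q_j'\zeta_j$ for all $j$. The ratios $q_j'/q_j$ are eigenvalues of this map, so they take at most two values.

Suppose that they take two, and let $J$ be the set of indices at which the first is taken. Then $\sum_{j\in J}q_j\zeta_j=0$ throughout $\mathcal V$. This is false for a strictly convex polygon in which the sides indexed by $J$ are consecutive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
Let $\mathcal E$ be the union of the exceptional sets in (S1) and Lemma \ref{lem:exc}. Sufficiency follows from Proposition \ref{prop:half}, and from (S1) with Theorem \ref{thm:ac}. For necessity, let $\lambda\notin\mathcal E$, $H(p)<\log(1/\lambda)$ and $\max_jp_j<1/2$. Suppose that $\mu=\mu_{\lambda,p}$ satisfies \eqref{eq:conv}, and write $g=c\mu\ne0$ and $h=a\mu$. We shall find a second solution.

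\emph{Step 1: $\sigma$ is discrete.} Let $G$ be the group generated by the numbers $\lambda^n(b_j-b_1)$, $n\ge0$, $j\ge2$. By (E1) and the independence assumption, it is free abelian on these generators. Let $S_0\subset S$ be a Borel set of full measure on which the conclusion of Lemma \ref{lem:trans} holds for all $y\in G$. For $s,s'\in S_0$,
\begin{equation}\label{eq:fin}
\pi(s')-\pi(s)\in G\ \Longrightarrow\ \sum_n\lambda^n(b_{s_n'}-b_{s_n})\text{ has finitely many non-zero terms}.
\end{equation}
In particular $\pi$ is injective on $S_0$. So $K=\pi(S_0)$ is a Borel set, on which the digits $s_n(x)$ are Borel functions, iid under $\mu$.

For $y\notin G$, Lemma \ref{lem:trans} gives $\mu(K-y)=0$, and hence $\mu(K+G-y)=0$. Let $\tau$ be the restriction of $\sigma$ to $\R\setminus G$. Then $\tau*g$ vanishes on all Borel subsets of $K+G$. But $\tau*g=h-(\sigma|_G)*g$ is carried by $K+G$. By \eqref{eq:cancel}, $\tau=0$.

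\emph{Step 2: a transform.} For $z=(z_0,\dots,z_{N-1})\in(\T^m)^N$ and $x\in K$, put $\chi_z(x)=\prod_{n<N}z_n(s_n(x))$. Let $\tilde\chi_z$ be the character of $G$ that sends $\lambda^n(b_j-b_1)$ to $z_n(j)/z_n(1)$ if $n<N$, and to $1$ otherwise. By \eqref{eq:fin},
\[
\chi_z(x+\gamma)=\chi_z(x)\tilde\chi_z(\gamma)\qquad\text{whenever }\gamma\in G\text{ and }x,x+\gamma\in K.
\]
This formula therefore extends $\chi_z$ consistently to $K+G$. Integrating it against $h=\sigma*g$ gives $A(z)=\Sigma(z)C(z)$, where
\[
A(z)=\int\chi_z\,dh,\qquad C(z)=\int\chi_z\,dg,\qquad\Sigma(z)=\sum_{\gamma\in G}\sigma(\{\gamma\})\tilde\chi_z(\gamma).
\]
The functions $A$ and $C$ are linear in each $z_n$, and $\Sigma$ is continuous.

\emph{Step 3: $\sigma$ ignores one digit.} Since $g\ne0$, there are $N_0$ and $z^*\in(\T^m)^{N_0}$ with $C(z^*)\ne0$. Approximating $c$ in $L^1(\mu)$ by functions of finitely many digits, we see that
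\[
\int\chi_{z^*}\one\{s_n=j\}\,dg\longrightarrow p_j\,C(z^*)\qquad(n\to\infty).
\]
The limit vector is balanced because $\max_jp_j<1/2$. Fix $n\ge N_0$ for which the vector on the left is balanced.

Let $N>n$ and write $z=(\zeta,z')$, where $\zeta=z_n$ and $z'$ collects the other variables. Let $\one=(1,\dots,1)$. The linear form $C(\cdot,z')$ has balanced coefficients when $z'$ consists of $z^*$ followed by copies of $\one$, and hence for all $z'$ in an open set. For these $z'$ the form $A(\cdot,z')$ vanishes at all zeros of $C(\cdot,z')$ on $\T^m$. By Lemma \ref{lem:poly},
\[
A(\zeta,z')\,C(\one,z')=A(\one,z')\,C(\zeta,z').
\]
Both sides are trigonometric polynomials, so this holds for all $z$. The trigonometric polynomial $C(\zeta,z')C(\one,z')$ is not identically zero, so it is non-zero on a dense set. It follows that $\Sigma(\zeta,z')=\Sigma(\one,z')$ everywhere.

Let $G_n$ be the subgroup spanned by the generators $\lambda^i(b_j-b_1)$ with $i\ne n$. Averaging over $\zeta$ shows that $\sigma$ and $\sigma|_{G_n}$ have the same transform at every $\tilde\chi_z$. As $N$ varies, these characters are dense in the dual of $G$. So $\sigma$ is carried by $G_n$.

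\emph{Step 4: a second solution.} Put $K_j=\{x\in K:s_n(x)=j\}$. By \eqref{eq:fin}, the sets $K_j+G_n$ are disjoint. They are invariant under $G_n$, so restricting $h=\sigma*g$ to $K_1+G_n$ gives $h|_{K_1}=\sigma*(g|_{K_1})$. Thus $\mu(\cdot\mid K_1)$ satisfies the identity, and it differs from $\mu$.
\end{proof}

\subsection{The test}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $\varphi$ be the characteristic function of the normalisation of $c\mu$. It has no zeros, and $\varphi'=i\hat\sigma\varphi$. For $X$ with $\E[(1+|X|)c(X)]<\infty$ put $\psi(t)=\E[c(X)e^{itX}]$. Then $(\psi/\varphi)'=iD_t/\varphi$. Integrating and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:stab}
\Big|\frac{\psi(t)}{\psi(0)}-\varphi(t)\Big|\le\frac{C_t}{\psi(0)}\,T_\omega(X,X_\infty)^{1/2},
\end{equation}
where $C_t$ does not depend on $X$.

Under $\mu$, the law of large numbers in $L^2(\omega)$ gives $\widehat T^n_\omega/n\to0$ almost surely. Hence $q_n=o(n)$. Under $\mu_1\ne\mu$, apply \eqref{eq:stab} to the empirical law, with transform $\psi_n$. Almost surely $\psi_n(0)\to\int c\,d\mu_1\in(0,\infty]$. If this limit is finite, $\psi_n(t)/\psi_n(0)$ tends to the characteristic function of the normalisation of $c\mu_1$. If it is infinite, the ratio tends to $e^{itx_0}$, because $c$ is bounded outside every neighbourhood of $x_0$. In both cases the limit differs from $\varphi$ at some $t$. So $\liminf\widehat T^n_\omega/n>0$ almost surely, and the test is consistent.

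Finally let $w=1$, so that $c\ge1$, and suppose that $T_\omega(Z_n,X_\infty)\to0$. By \eqref{eq:stab} and L\'evy's continuity theorem, the $c$-weighted laws of the $Z_n$ converge weakly to that of $X_\infty$. For bounded continuous $f$, the function $f/c$ is bounded and continuous except at $x_0$. Therefore
\[
\frac{\E f(Z_n)}{\E c(Z_n)}\longrightarrow\frac{\E f(X_\infty)}{\E c(X_\infty)}.
\]
Dividing by the case $f=1$ finishes the proof.
\end{proof}

\end{document}
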